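\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{recalledthm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ch}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Lipschitz-Stable Fourier Phase Retrieval]{Sharp Edges, Twin Images, and Lipschitz-Stable Fourier Phase Retrieval}
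\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fourier phase retrieval asks for a function supported in a known set $\Omega\subset\R^d$, given the modulus of its Fourier transform. We show that this problem can be locally Lipschitz stable from $L^2$ to $L^2$, with no mask, no reference wave, and no limit on the resolution. We take $\Omega$ to be a convex body with smooth, positively curved boundary. We consider piecewise smooth objects that jump across $\partial\Omega$ and across the boundaries of finitely many inclusions, which are bodies of the same kind. Every such object has a positive kernel Cheeger constant in the sense of F\"uhr and Getter. This gives stable sign retrieval at the sinc function and at the Airy pattern. Over the complex field there is a further obstruction. For $d\ge2$ and almost every choice of two or more homogeneous ellipsoidal inclusions, stability holds if and only if an explicit geometric condition prevents pieces of the twin image from fitting into $\Omega$. If $\Omega$ is not centrally symmetric, it follows that the stable objects are dense in $L^2(\Omega)$. If $\Omega$ is centrally symmetric, none of our piecewise smooth objects is stable over $\C$.
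\end{abstract}
\maketitle

\noindent\textbf{\small Keywords:} {\small Phase Retrieval; Paley--Wiener Space; Kernel Cheeger Constant; Twin Image; Exponential Sums}

\noindent\textbf{\small 2020 Mathematics Subject Classification:} {\small 42B10; 46E22; 32A60; 94A12}

\section{Introduction}

When a coherent beam is scattered by a small specimen, the far field is the Fourier transform of the specimen's density, and a detector records only its modulus. Coherent diffraction imaging reconstructs the density from this single pattern and from a set $\Omega$ known to contain the specimen \cite{Miao}. In dimension $d\ge2$, uniqueness is tied to the irreducibility of the Fourier transform, and it is generic for discrete images \cite{Hayes,Sanz}. Since real data are noisy, one also needs to know how the error in the data controls the error in the object.

Let $\Hcal$ be a reproducing kernel Hilbert space (RKHS) contained in an $L^2$-space. The \emph{local stability constant} $C(F)$ of $F\in\Hcal$ is the least $C\le\infty$ such that
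\begin{equation}\label{eq:C}
\inf_{|\alpha|=1}\|F-\alpha G\|_2\le C\,\bigl\||F|-|G|\bigr\|_2\qquad\text{for all }G\in\Hcal .
\end{equation}
For frames of infinite-dimensional spaces these constants are unbounded \cite{CCD,AG}, and they are infinite on a dense set \cite{AAFG}. The question is therefore which $F$, if any, satisfy $C(F)<\infty$.

Let $K$ be the orthogonal projection onto $\Hcal$, let $K^\perp=\mathrm{id}-K$, and let $P_S$ be multiplication by $\one_S$. F\"uhr and Getter \cite{FG} introduced the \emph{kernel Cheeger constant}
\begin{equation}\label{eq:Ch}
\Ch_F=\inf\Bigl\{\frac{\|K^\perp P_SF\|_2^2}{\|P_SF\|_2^2}\;:\;0<\|P_SF\|_2^2\le\tfrac12\|F\|_2^2\Bigr\}.
\end{equation}

\begin{recalledthm}[F\"uhr--Getter {\cite[Section 3]{FG}}]
Let $0\ne F\in\Hcal$. If $|F|$ determines $F$ up to a unimodular factor, then $C(F)\ge(\Ch_F^{-1}-1)^{1/2}$. If the scalars are real, then $C(F)\le2(\Ch_F^{-1}-1)^{1/2}+1$.
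\end{recalledthm}

The kernel Cheeger constant is nonlocal, and this matters in the following setting.

\begin{example}[Diffraction imaging]
For a compact set $\Omega\subset\R^d$, the Paley--Wiener space $PW_\Omega=\{\widehat g:g\in L^2(\Omega)\}$ is an RKHS, and \eqref{eq:C} is the stability problem of diffraction imaging. For $0\neq F\in PW_\Omega$, the classical isoperimetric Cheeger constant of the measure $|F|^2\,d\xi$ is zero. Indeed, a positive constant forces exponential tails, which would make the compactly supported object real analytic. One might conclude that no object is stable.

The quotient in \eqref{eq:Ch} detects an additional effect. Cutting a piece out of $F$ blurs the corresponding part of the object. If the object has a sharp edge on $\partial\Omega$, some of that part is pushed out of $\Omega$, where $K^\perp$ sees it.
\end{example}

We prove that this effect yields Lipschitz stability. Throughout, $\Omega$ is a convex body with smooth, positively curved boundary, and $\Hcal=PW_\Omega$. Scalars are complex unless stated otherwise. Our objects, called \emph{phantoms} after \cite{SL}, are smooth except for nonzero jumps across $\partial\Omega$ and across the boundaries of finitely many smooth, positively curved convex inclusions. The competitor $G$ in \eqref{eq:C} is always an arbitrary element of $\Hcal$.

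The closest earlier work is the following.
\begin{itemize}
\item Cheeger constants entered phase retrieval through the work of Grohs and Rathmair on the Gabor transform \cite{GR}, which measures the data in Sobolev norms; see also \cite{APTW}. Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT} recently proved \eqref{eq:C} on a dense set for the short-time Fourier transform with Hermite windows. These results use $2d$-dimensional data for a function of $d$ variables.
\item For a single Fourier modulus, Barnett, Epstein, Greengard and Magland \cite{BEGM} study the discretized problem. They show that a local Lipschitz estimate is equivalent to a transversality condition, which often fails. In the continuum, Steinerberger's inequality \cite{St} contains additional terms that are not determined by the phaseless data, and Xia and Xu \cite{XX} treat indicator functions of finite unions of intervals. For real bandlimited functions, sign retrieval is known to be continuous but not uniformly stable \cite{ADGT,CCD}. We know of no earlier example of a nonzero $F\in PW_\Omega$ satisfying \eqref{eq:C} with a finite constant.
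\item Fienup \cite{Fi} found numerically that the shape of the support and the sharpness of its edge govern the success of reconstruction. For centrally symmetric or loose supports, reconstructions tend to mix the object with its \emph{twin image} $\overline{f(-x)}$ \cite{FW}. Guizar-Sicairos and Fienup \cite{GF} observed that the two then occupy different regions of the frequency domain. Our unstable perturbations are modeled on this observation.
\item Two of our tools are adapted from other subjects. Passing to limits of translates is the idea behind the method of limit operators \cite{RRS}. Describing the ends of a curve by its Newton polygon is familiar from the theory of amoebas \cite{GKZ}. The theory of Ritt \cite{Ritt,BD} concerns factors that are themselves exponential sums, whereas we must exclude arbitrary entire factors.
\end{itemize}

The paper establishes the following.
\begin{itemize}
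\item \textbf{Positive kernel Cheeger constants:} In every dimension, the Fourier transform $F$ of any phantom has $\Ch_F>0$. If $\Omega=-\Omega$ and $F$ is real, then $F$ does stable sign retrieval (Theorem~\ref{thm:cheeger}).
\item \textbf{A criterion for stable phase retrieval:} Let $d\ge2$, and fix a smooth background and the contrasts of at least two ellipsoidal inclusions. For almost every choice of the ellipsoids, $C(F)<\infty$ holds if and only if the phantom satisfies the twin exclusion condition (T) of Section~\ref{sec:models} (Theorem~\ref{thm:main}). Theorem~\ref{thm:stable} covers general phantoms under explicit hypotheses, and its conclusion persists under small perturbations of the phantom.
\item \textbf{The role of symmetry:} If $\Omega$ is not centrally symmetric, then $C(F)<\infty$ on a dense subset of $PW_\Omega$. If it is, then every phantom is unstable, even against competitors arbitrarily close to it (Corollary~\ref{cor:dense}).
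\end{itemize}
Our constants come from compactness arguments and are not explicit.

\section{Phantoms and Their High-Frequency Models}\label{sec:models}

We write $e_x(\zeta)=e^{-ix\cdot\zeta}$ and $\widehat g=\int g(x)e_x\,dx$. The \emph{spectrum} of a tempered function is the support of its inverse Fourier transform. Functions with compact spectrum are identified with their entire extensions. For an entire function $H$, let $Z(H)$ be its zero set and $H^*(\zeta)=\overline{H(\bar\zeta)}$. We also write $\B$ for the closed unit ball, $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$, and
\[
\beta=\tfrac{d+1}2 .
\]
A \emph{smooth body} is a convex body whose boundary is $C^\infty$ with everywhere positive Gaussian curvature. For $d=1$ it is a compact interval, with curvature $1$ by convention.

\begin{definition}
Fix a smooth body $\Omega$. A \emph{phantom} with $m\ge0$ inclusions is a function
\[
f=\sum_{k=0}^m f_k\one_{D_k},
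\]
where $D_0=\Omega$, the sets $D_1,\dots,D_m\subset\inter\Omega$ are smooth bodies, and $f_k\in C^\infty(\R^d)$ has no zero on $\partial D_k$. The inclusions may overlap. We always write $F=\widehat f$. For fixed $\Omega$ and $m$, convergence of phantoms means $C^\infty$ convergence of the $f_k$ on compact sets and of the support functions $h_k$ of $D_k$ on $S^{d-1}$.
\end{definition}

For $\theta\in S^{d-1}$, let $x_k^\pm(\theta)=\nabla h_k(\pm\theta)$ be the point of $\partial D_k$ with outer normal $\pm\theta$, and put
\[
X(\theta)=\{x_k^\pm(\theta):0\le k\le m\}.
\]
We abbreviate $h=h_0$ and $x^\pm=x_0^\pm(\theta)$. The width of $\Omega$ is $w(\theta)=\theta\cdot(x^+-x^-)$. By strict convexity,
\begin{equation}\label{eq:width}
x,x'\in\Omega\ \text{ and }\ \theta\cdot(x-x')=w(\theta)\quad\Longrightarrow\quad(x,x')=(x^+,x^-).
\end{equation}
There is $\delta>0$ such that, for all $\theta$ and all $k\ge1$,
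\begin{equation}\label{eq:gap}
w(\theta)\ge\delta,\qquad\theta\cdot x^-+\delta\le\theta\cdot x_k^\pm(\theta)\le\theta\cdot x^+-\delta .
\end{equation}

\begin{definition}
Let $X\subset\R^d$ be finite, and let $W$ be the $\Q$-span of $X-X$. We call $X$ \emph{nonresonant} if $\#X\ge5$, if $\dim_\Q W=\#X-1$, and if $\dim_\Q(W\cap L)\le1$ for every line $L$ through $0$, apart from at most one exceptional line for which this dimension is $2$.
\end{definition}

We shall use three conditions on a phantom.
\begin{description}
\item[Twin exclusion \textup{(T)}] For every $\theta$, the reflected set $x^++x^--X(\theta)$ is not contained in $\Omega$.
\item[Nonresonance \textup{(N)}] For every $\theta$, the set $X(\theta)$ has $2m+2$ elements and is nonresonant. This requires $d\ge2$ and $m\ge2$.
\item[No polynomial factor \textup{(P)}] There is no nonconstant polynomial $P$ for which $F/P$ is entire.
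\end{description}
For ellipsoidal inclusions, (N) and (P) will turn out to be generic. The exceptional line has to be allowed, because two differences of points of $X(\theta)$ may become parallel as $\theta$ varies.

The divergence theorem and stationary phase give the classical expansion (see \cite{Herz} and \cite[Section 7.7]{Hor})
\begin{equation}\label{eq:asym}
F(r\theta)=r^{-\beta}\sum_{k,\pm}e^{\pm i\pi\beta/2}\,b_k(\pm\theta)\,e^{-ir\theta\cdot x_k^\pm(\theta)}+O(r^{-\beta-1}),\qquad r\to\infty .
\end{equation}
Here $b_k(\theta)=(2\pi)^{(d-1)/2}(f_k\kappa_k^{-1/2})(x_k^+(\theta))\ne0$, and $\kappa_k$ is the Gaussian curvature of $\partial D_k$. The error is uniform in $\theta$ and along convergent sequences of phantoms. A \emph{model} of $F$ in the direction $\theta$ is an exponential sum
\[
E=\sum_{k,\pm}c_k^\pm\,e_{x_k^\pm(\theta)}\qquad\text{with}\quad|c_k^\pm|=|b_k(\pm\theta)|.
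\]
We write $c^\pm=c_0^\pm$. The interference of the two outermost terms in \eqref{eq:asym} is described by the bounded function
\[
V(r\theta)=\re\bigl(\gamma(\theta)e^{irw(\theta)}\bigr),\qquad\gamma(\theta)=e^{-i\pi\beta}\,\overline{b_0(\theta)}\,b_0(-\theta),\qquad r>0 .
\]
Its counterpart for a model is $V_E=\re\bigl(\overline{c^+e_{x^+}}\,c^-e_{x^-}\bigr)$.

\begin{lemma}\label{lem:compact}
Let $U_n$ have spectrum in $\Omega$, with $\sup_n\int|U_n|^2\langle\eta\rangle^{-2s}d\eta<\infty$ for some $s\ge0$. Then $|U_n(\eta)|\lesssim\langle\eta\rangle^s$ uniformly in $n$, and a subsequence converges locally uniformly on $\C^d$ to a function with spectrum in $\Omega$.
\end{lemma}

\begin{proof}
We have $U_n=U_n*\widehat\varphi$, where $\varphi\in C_c^\infty$ equals $(2\pi)^{-d}$ near $\Omega$. The Cauchy--Schwarz inequality gives $|U_n(\zeta)|\lesssim\langle\re\zeta\rangle^se^{c|\im\zeta|}$. Montel's theorem gives a convergent subsequence, which also converges in $\mathcal S'(\R^d)$.
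\end{proof}

\begin{lemma}\label{lem:model}
Let $F_n$ be the Fourier transforms of phantoms converging to $f$, and let $|\xi_n|\to\infty$. Along a subsequence, $\xi_n/|\xi_n|$ tends to some $\theta$, and
\[
E_n:=|\xi_n|^\beta F_n(\xi_n+\cdot)
\]
converges locally uniformly on $\C^d$ to a model $E$ of $F$ in the direction $\theta$. Moreover, $V(\xi_n+\cdot)\to V_E$ pointwise on $\R^d$.
\end{lemma}

\begin{proof}
The exponentials in \eqref{eq:asym} are $e^{\mp ih_k(\pm\xi)}$, where $\xi=r\theta$. For fixed $\eta$,
\[
\pm h_k(\pm(\xi+\eta))=\pm h_k(\pm\xi)+\eta\cdot x_k^\pm(\xi/|\xi|)+O(|\xi|^{-1}).
\]
Pass to a subsequence along which the directions converge, as do the values of these exponentials at $\xi_n$. Both limits then hold pointwise on $\R^d$. Since $|F_n(\xi)|\lesssim\langle\xi\rangle^{-\beta}$, we have $|E_n(\eta)|\lesssim\langle\eta\rangle^\beta$, and Lemma~\ref{lem:compact} applies.
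\end{proof}

The following identity holds because the edge of the phantom lies exactly on $\partial\Omega$.

\begin{lemma}\label{lem:virial}
Every $H\in\Hcal$ satisfies $\int_{\R^d}|H|^2V\,d\xi=0$.
\end{lemma}

\begin{proof}
Since $\overline{\gamma(-\theta)}=(-1)^{d-1}\gamma(\theta)$, we have
\[
|\tau|^{d-1}V(\tau\theta)=\tau^{d-1}\re\bigl(\gamma(\theta)e^{i\tau w(\theta)}\bigr)\qquad\text{for all real }\tau\ne0 .
\]
The function $\tau\mapsto H(\tau\theta)$ is the Fourier transform of a finite measure on an interval of length $w(\theta)$. Hence $\tau^{d-1}|H(\tau\theta)|^2$ has spectrum in $[-w(\theta),w(\theta)]$. For almost every $\theta$ it is integrable, so its Fourier transform is continuous and vanishes at $\pm w(\theta)$. Thus $\int_\R|H(\tau\theta)|^2V(\tau\theta)|\tau|^{d-1}d\tau=0$. Now integrate over $\theta$.
\end{proof}

\section{A Coercivity Estimate and the Kernel Cheeger Constant}\label{sec:coercive}

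By Lemma~\ref{lem:virial}, $|H|^2$ is orthogonal to $V$. In contrast, $|E|^2$ is positively correlated with $V_E$. So a perturbation $H\in\Hcal$ that lives at high frequencies cannot look everywhere like a local multiple of $F$. We make this quantitative for the two loss functions
\[
\ell_0(a,z)=\min\{|z|,|z-a|\},\qquad\ell_1(a,z)=\bigl||a+z|-|a|\bigr| .
\]
If $a_n\to a\ne0$, $z_n\to z$, and $0<t_n\to t\in[0,\infty]$, then
\begin{equation}\label{eq:limits}
\ell_j(a_n/t_n,z_n)\longrightarrow
\begin{cases}
|z|&\text{if }t=\infty,\\
\ell_j(a/t,z)&\text{if }0<t<\infty,\\
|z|&\text{if }t=0,\ j=0,\\
|\re(z\bar a)|/|a|&\text{if }t=0,\ j=1.
\end{cases}
\end{equation}
Let $\Psi(\eta)=c_d\langle\eta\rangle^{-d-1}$, normalized so that $\int\Psi=1$.

\begin{definition}
A model $E$ is \emph{rigid} if the following holds. Whenever $U\in L^2(\Psi\,d\eta)$ has spectrum in $\Omega$, and either $|E+U|=|E|$ on $\R^d$ or $\re(U\bar E)=0$ on $\R^d$, the function $U$ is a constant multiple of $E$.
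\end{definition}

\begin{proposition}\label{prop:coercive}
Let $f$ be a phantom. Let $\ell=\ell_0$, or let $\ell=\ell_1$ and assume that all models of $F$ are rigid. Then there are $A,R>0$ such that, for all phantoms $\tilde f$ in a neighborhood of $f$, with Fourier transform $\tilde F$, and all $H\in\Hcal$,
\begin{equation}\label{eq:coercive}
\|H\|_2^2\le A\,\|\ell(\tilde F,H)\|_2^2+A\int_{|\xi|\le R}|H|^2\,d\xi .
\end{equation}
\end{proposition}

\begin{proof}
Choose a Schwartz function $\psi\ge0$ with $\int\psi=1$ and $\widehat\psi(x)=0$ for $|x|\ge\delta$. When $\int|E|^2V_E\psi$ is expanded, \eqref{eq:gap} shows that only the pair of frequencies $x^+,x^-$ contributes. Hence there is $\varepsilon>0$ such that every model satisfies
\begin{equation}\label{eq:positive}
\int|E|^2V_E\,\psi=|c^+c^-|^2\ge4\varepsilon\int|E|^2\psi .
\end{equation}
We claim that there are $A_0,R_0$ such that, for $\tilde f$ near $f$, $|\xi|\ge R_0$ and $H\in\Hcal$,
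\begin{equation}\label{eq:local}
\begin{split}
\int|H(\xi+\eta)|^2\Bigl[\bigl(4\varepsilon-V(\xi+\eta)\bigr)\psi(\eta)-\varepsilon\Psi(\eta)\Bigr]d\eta\qquad&\\
\le A_0\int\ell(\tilde F,H)^2(\xi+\eta)\,\Psi(\eta)\,d\eta .&
\end{split}
\end{equation}
Otherwise \eqref{eq:local} fails with $A_0=n$ for a sequence of phantoms converging to $f$, points with $|\xi_n|\to\infty$, and functions $H_n\ne0$. Write
\[
H_n(\xi_n+\cdot)=t_n|\xi_n|^{-\beta}U_n,\qquad t_n>0,\qquad\int|U_n|^2\Psi=1 .
\]
With $E_n$ as in Lemma~\ref{lem:model}, the homogeneity of $\ell$ gives
\begin{equation}\label{eq:fail}
\int|U_n|^2\bigl(4\varepsilon-V(\xi_n+\cdot)\bigr)\psi>\varepsilon+n\int\ell(E_n/t_n,U_n)^2\,\Psi .
\end{equation}
By Lemmas~\ref{lem:compact} and~\ref{lem:model} we may assume that $E_n\to E$, $U_n\to U\in L^2(\Psi\,d\eta)$, and $t_n\to t\in[0,\infty]$. The left side of \eqref{eq:fail} is bounded. By Fatou's lemma, the pointwise limit of $\ell(E_n/t_n,U_n)$ vanishes almost everywhere.

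By \eqref{eq:limits}, this forces $U=\lambda E$ for some $\lambda\in\C$. For $\ell_1$ we use rigidity. For $\ell_0$ we get $U=0$ or $U(U-E/t)=0$, and we use analyticity. By dominated convergence and \eqref{eq:positive}, the left side of \eqref{eq:fail} tends to $|\lambda|^2\int|E|^2(4\varepsilon-V_E)\psi\le0$. This contradiction proves \eqref{eq:local}.

By Lemma~\ref{lem:virial}, the integral of the left side of \eqref{eq:local} over all $\xi\in\R^d$ equals $3\varepsilon\|H\|_2^2$. Put $A_1=4\varepsilon+\|V\|_\infty$. If $R$ is large, the integral over $|\xi|<R_0$ is at most
\[
A_1\int|H|^2\,(\one_{R_0\B}*\psi)\le\varepsilon\|H\|_2^2+A_1\int_{|\xi|\le R}|H|^2 .
\]
By \eqref{eq:local}, the integral over $|\xi|\ge R_0$ is at most $A_0\|\ell(\tilde F,H)\|_2^2$. This gives \eqref{eq:coercive}.
\end{proof}

\begin{theorem}\label{thm:cheeger}
Let $d\ge1$. Every phantom satisfies $\Ch_F>0$. If $\Omega=-\Omega$ and $F$ is real-valued, then $F$ has a finite local stability constant in the real RKHS of real-valued functions in $PW_\Omega$.
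\end{theorem}

\begin{proof}
Suppose that the quotient in \eqref{eq:Ch} tends to $0$ along sets $S_n$. Write $KP_{S_n}F=t_nU_n$ with $\|U_n\|_2=1$ and $0<t_n\le\|F\|_2/\sqrt2$. Then $\|K^\perp P_{S_n}F\|_2=o(t_n)$. At each point, $P_{S_n}F$ equals $0$ or $F$. Hence $\ell_0(F,t_nU_n)\le|K^\perp P_{S_n}F|$, and so $\|\ell_0(F/t_n,U_n)\|_2\to0$.

Along a subsequence, $t_n\to t$ and $U_n\to U$ locally uniformly, with $\|U\|_2\le1$. By \eqref{eq:coercive}, $U\ne0$. Fatou's lemma and \eqref{eq:limits} now give $t>0$ and $U=F/t$. Thus $\|U\|_2\ge\sqrt2$, a contradiction.

If $\Omega=-\Omega$, then $K$ preserves real-valued functions. So $\Ch_F$ has the same value in the real space, and the theorem of F\"uhr and Getter applies.
\end{proof}

Taking $f=\one_\Omega$ for an interval or a disc gives stable sign retrieval at $\sin\xi/\xi$ and at the Airy amplitude $J_1(|\xi|)/|\xi|$.

\section{Irreducible Exponential Sums and Rigidity of the Models}\label{sec:irred}

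An entire function is \emph{irreducible} if it has zeros and, in every factorization into two entire functions, one factor is zero-free. Every hypersurface in $\C^d$ has an entire defining function. So irreducibility means that the zero set is an irreducible analytic set and has multiplicity one. In particular, an irreducible function that divides a product divides one of the factors. We refer to \cite{Chirka} for the basic facts on analytic sets.

We shall prove that exponential sums with nonresonant frequencies are irreducible. We begin with a nonresonant set $X\subset\R^2$. Replacing $\zeta$ by $i\zeta$, we consider
\[
E_c(\zeta)=\sum_{x\in X}c_xe^{x\cdot\zeta},\qquad x=(a,b),\quad\zeta=(z,s).
\]
We fix the moduli $|c_x|>0$ and let the phases vary, so that $c$ ranges over a compact torus. Translating $\zeta$ by an imaginary vector changes only the phases. We put
\[
Z_c^\circ=\{\zeta\in\C^2:E_c(\zeta)=0,\ \nabla E_c(\zeta)\ne0\}.
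\]

After a real linear change of coordinates, the exceptional line of $X$, if there is one, is the vertical line $a=0$. By an \emph{edge} we mean a nonvertical edge of the convex hull of $X$. It is \emph{upper} or \emph{lower} according to the sign of the second coordinate of its outer normal. By nonresonance, each edge contains exactly two points of $X$, and no two edges are parallel.

Consider an upper edge with endpoints $x=(a,b)$, $x'=(a',b')$ and outer normal $(\sigma,1)$. As $\re s\to+\infty$,
\begin{equation}\label{eq:binomial}
e^{-(a\sigma+b)s}E_c(t+\sigma s,s)=c_xe^{at}+c_{x'}e^{a't}+o(1),
\end{equation}
uniformly in $c$, in $\im s$, and in $t$ with bounded real part. The zeros of the binomial are simple and form an arithmetic progression. By Rouch\'e's theorem, each of them gives a holomorphic graph in $Z_c^\circ$ over a fixed half-plane $\re s>R$, depending continuously on $c$. We call these graphs the \emph{sheets} of the edge. They are asymptotic to the lines
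\[
(x'-x)\cdot\zeta=\lambda,\qquad\text{where }e^\lambda=-c_x/c_{x'} .
\]
Lower edges have sheets over $\re s<-R$ in the same way.

If $R$ is large, every zero with $|\re s|>R$ lies on a sheet. Indeed, at a zero the two largest terms of $E_c$ have comparable moduli. If $|\re\zeta|$ is large, their frequencies lie on a common side of the convex hull, and $\re\zeta$ is within bounded distance of the outer normal ray of that side. For large $|\re s|$ this side is not vertical, and \eqref{eq:binomial} or its lower counterpart applies.

\begin{lemma}\label{lem:ends}
Every irreducible component $Y$ of $Z(E_c)$ contains a sheet of an upper edge and a sheet of a lower edge.
\end{lemma}

\begin{proof}
Write $E_c(z,s)=\sum_ae^{az}g_a(s)$. By nonresonance, at most four points of $X$ share their first coordinate with another point. Since $\#X\ge5$, some $g_a$ is a single exponential. So $E_c(\cdot,s)\not\equiv0$ for all $c$ and $s$, and $s$ is not constant on $Y$.

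Let $\Sigma$ be the discrete set of zeros of the two functions $g_a$ with $a$ minimal or maximal. Choose a point of $Y$ with $s\notin\Sigma$. Join this value of $s$ to the half-plane $\re s>R$ by a compact path in $\C\setminus\Sigma$. For $s$ on the path, all zeros of $E_c(\cdot,s)$ lie in a fixed strip $|\re z|\le M$.

There is $\epsilon>0$ with the following property. For each $s_0$ on the path and each $z_0$ in the strip, there is a circle centered at $z_0$ on which $E_c(\cdot,s)$ has no zero for $|s-s_0|\le\epsilon$. This follows by compactness, because $\im z_0$ can be absorbed into the phases.

Suppose that $(z_0,s_0)\in Y$. The argument principle, applied to a defining function of $Y$, shows that $Y$ has a point over every $s$ with $|s-s_0|\le\epsilon$. After finitely many steps along the path, we reach a point of $Y$ on an upper sheet. Since the sheet is connected and lies in $Z_c^\circ$, it is contained in $Y$. The same argument gives a lower sheet.
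\end{proof}

Two sheets are \emph{joined} if they lie in the same connected component of $Z_c^\circ$. Two distinct edges are \emph{linked} if, for some choice of phases, some sheet of the first is joined to some sheet of the second.

\begin{lemma}\label{lem:link}
If two edges are linked, then for every choice of phases each sheet of the first is joined to each sheet of the second.
\end{lemma}

\begin{proof}
Let $u,v$ be the two edge vectors. Fix $c$ for which two sheets are joined, and let their asymptotic lines be $u\cdot\zeta=\lambda$ and $v\cdot\zeta=\lambda'$.

The group $\Gamma$ generated by $X-X$ is free of rank $\#X-1$, and the edge vectors of any spanning tree on $X$ form a basis. So $u,v$ are part of a basis. Fix $x_0\in X$. For a unitary character $\chi$ of $\Gamma$ put
\[
E^\chi(\zeta)=\sum_{x\in X}\chi(x-x_0)\,c_xe^{x\cdot\zeta}.
\]
Up to a constant factor, these are all the choices of phases. Translation by $i\eta$ multiplies $\chi$ by the character $\chi_\eta(y)=e^{iy\cdot\eta}$. Since $u,v$ are linearly independent over $\R$, it suffices to consider $\chi$ in
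\[
\mathbb G=\{\chi:\chi(u)=\chi(v)=1\}.
\]
This is a connected torus, dual to the free group $\Gamma/(\Z u+\Z v)$.

For $\chi\in\mathbb G$, let $S_k$ and $S'_l$ be the sheets asymptotic to $u\cdot\zeta=\lambda+2\pi ik$ and $v\cdot\zeta=\lambda'+2\pi il$. Let $\mathcal O$ be the set of $\chi\in\mathbb G$ for which $S_0$ and $S_0'$ are joined. It contains $1$. It is open, because a compact path of nonsingular zeros persists under small changes of the coefficients.

Choose $\eta_1,\eta_2\in\R^2$ with $u\cdot\eta_1=v\cdot\eta_2=2\pi$ and $u\cdot\eta_2=v\cdot\eta_1=0$, and put $\alpha_j=\chi_{\eta_j}\in\mathbb G$. Translation by $i(k\eta_1+l\eta_2)$ shows that
\begin{equation}\label{eq:join}
S_k\text{ and }S_l'\text{ are joined for }E^\chi\quad\Longleftrightarrow\quad\chi\alpha_1^k\alpha_2^l\in\mathcal O .
\end{equation}
The powers of $\alpha_1$ are dense in $\mathbb G$. Indeed, if $\alpha_1(y)=1$, then $(y-ku)\cdot\eta_1=0$ for some $k\in\Z$. So $y-ku$ lies in $\Gamma\cap\R v$, which equals $\Z v$ because $\R v$ is not exceptional. Thus no nontrivial character of $\mathbb G$ annihilates $\alpha_1$. Likewise, the powers of $\alpha_2$ are dense.

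Let $\chi_1,\chi_2\in\mathcal O$. Choose $\alpha_1^k$ close to $\chi_1$ and $\alpha_2^l$ close to $\chi_2$. Then $\chi=\chi_1\chi_2\alpha_1^{-k}\alpha_2^{-l}$ is close to $1$. So we can arrange that $\chi\alpha_1^k$, $\chi$ and $\chi\alpha_2^l$ all lie in $\mathcal O$. By \eqref{eq:join}, consecutive sheets in the list $S_k,S_0',S_0,S_l'$ are joined for $E^\chi$. Hence $S_k$ and $S_l'$ are joined, which means that $\chi_1\chi_2\in\mathcal O$.

Thus $\mathcal O$ is a neighborhood of $1$ that is closed under multiplication. Since $\mathbb G$ is connected, $\mathcal O=\mathbb G$, and \eqref{eq:join} gives the claim.
\end{proof}

\begin{theorem}\label{thm:irred}
Let $d\ge2$, let $X\subset\R^d$ be nonresonant, and let $c_x\ne0$ for all $x\in X$. Then $\sum_{x\in X}c_xe_x$ is irreducible.
\end{theorem}

\begin{proof}
Let $d=2$. We first show that two edges with a common vertex $x_0$ are linked. Choose phases with $c_{x_0}<0$ and $c_x>0$ for $x\ne x_0$. The real zeros are the solutions of
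\[
\sum_{x\ne x_0}c_xe^{(x-x_0)\cdot\zeta}=|c_{x_0}|,\qquad\zeta\in\R^2 .
\]
Choose $\nu\in\R^2$ with $(x-x_0)\cdot\nu<0$ for all $x\ne x_0$. Every real line parallel to $\nu$ contains exactly one zero, and that zero is simple. So the real zeros form a connected curve in $Z_c^\circ$. For each of the two edges, the binomial in \eqref{eq:binomial} has a real zero. The corresponding sheet is invariant under conjugation, so it meets this curve. The edges are therefore linked.

Now let the phases be arbitrary. By Lemma~\ref{lem:ends}, $\nabla E_c$ does not vanish identically on any component $Y$. So $Y$ has multiplicity one, and $Y\cap Z_c^\circ$ is connected. The same lemma then shows that some upper edge is linked to some lower edge. The upper edges form a chain of adjacent edges, and so do the lower ones. By Lemma~\ref{lem:link}, all sheets are joined. Since every component contains a sheet, there is only one component.

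Let $d\ge3$. Choose a linear map $\Pi:\R^d\to\R^2$ that keeps every $\R$-independent pair in $W$ independent. This excludes countably many null sets of maps. Since $W$ does not lie in a line, $\Pi$ is injective on $W$, and $\Pi X$ is nonresonant. So our sum is irreducible on every plane $\zeta_0+\Pi^T\C^2$.

If the sum equals $G_1G_2$, then on each such plane exactly one factor has zeros. By Hurwitz's theorem, the set of $\zeta_0$ for which $G_j$ has a zero on the plane is open. These two sets partition $\C^d$, so one of them is empty.
\end{proof}

We shall use Lindel\"of's theorem that an entire quotient of two entire functions of exponential type is of exponential type \cite{Levin}. Together with the Phragm\'en--Lindel\"of principle in a strip, it gives the following fact.

\begin{lemma}\label{lem:quotient}
Let $\phi$ be a quotient of entire functions of exponential type on $\C$ with finitely many poles. If $\phi(\tau)=O(|\tau|^s)$ outside a horizontal strip, then $\phi$ is rational. If in addition $\phi$ is entire, it is a polynomial of degree at most $s$.
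\end{lemma}

\begin{proposition}\label{prop:rigid}
Assume \textup{(N)} and \textup{(T)}. Then every model $E$ of $F$ is rigid, and $Z(E)\cap Z(E^*)$ has complex codimension at least two.
\end{proposition}

\begin{proof}
Write $X=X(\theta)$. By Theorem~\ref{thm:irred}, $E$ and $E^*$ are irreducible.

Suppose that $A$ is entire, $AE$ or $AE^*$ has exponential type, and $|A|=1$ on $\R^d$. Then $AA^*=1$, so $A$ is zero-free. By Lindel\"of's theorem, $\log A$ is affine on almost every complex line through $0$. Hence
\begin{equation}\label{eq:unit}
A=\alpha e_y\qquad\text{with }|\alpha|=1,\ y\in\R^d .
\end{equation}
In particular, if $E$ divided $E^*$, we would have $-X=X+y$. A centrally symmetric set of at least five points is not nonresonant. This proves the assertion on the codimension.

Let $G=E+U$ have spectrum in $\Omega$ and satisfy $|G|=|E|$. Then $GG^*=EE^*$, so $E$ divides $G$ or $G^*$. By \eqref{eq:unit}, either $G=\alpha e_yE$ or $G=\alpha e_yE^*$. In the second case $y-X\subset\Omega$. Then \eqref{eq:width} gives $y=x^++x^-$, which contradicts (T). In the first case $y+X\subset\Omega$, and \eqref{eq:width} gives $y=0$. So $U=(\alpha-1)E$.

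Now let $U\in L^2(\Psi\,d\eta)$ have spectrum in $\Omega$ and satisfy $\re(U\bar E)=0$. Then $UE^*=-U^*E$, so $U=AE$ with $A$ entire. By the Paley--Wiener--Schwartz theorem, $|U(\zeta)|\lesssim(1+|\zeta|)^se^{h(\im\zeta)}$ for some integer $s\ge0$. By \eqref{eq:gap} there is $M$ such that
\[
|E(\eta+\tau\theta)|\gtrsim e^{h(\theta\im\tau)}\qquad\text{for }\eta\in\R^d,\ |\im\tau|\ge M .
\]
So $|A(\eta+\tau\theta)|\lesssim(1+|\eta|+|\tau|)^s$ in this range. By Lemma~\ref{lem:quotient}, $A(\eta+\tau\theta)$ is a polynomial of degree at most $s$ in $\tau$. Interpolation at $s+1$ fixed points on $\im\tau=M$ shows that $A$ is tempered on $\R^d$. Since $\partial_\theta^{s+1}A=0$, its spectrum $\Lambda$ lies in $\theta^\perp$.

By \eqref{eq:gap}, the spectrum of $AE$ meets the hyperplane $x^++\theta^\perp$ exactly in $x^++\Lambda$. But $\Omega$ meets this hyperplane only at $x^+$. So $\Lambda\subset\{0\}$, and $A$ is a polynomial. On almost every ray from the origin, $|E|^2$ has positive mean value and $\int_1^\infty|AE|^2r^{-2}dr<\infty$. Hence $A$ is constant.
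\end{proof}

\section{From Rigid Models to Locally Stable Phase Retrieval}\label{sec:stable}

Propositions~\ref{prop:coercive} and~\ref{prop:rigid} control perturbations that escape to high frequencies. To remove the last term in \eqref{eq:coercive}, we need uniqueness for the problem and for its linearization. Both follow from the behavior of $F$ at infinity, up to polynomial factors.

\begin{lemma}\label{lem:lower}
For every phantom there is $M\ge1$ such that
\[
|F(\tau\theta)|\gtrsim|\tau|^{-\beta}e^{h(\theta\im\tau)}\qquad\text{for all }\theta\in S^{d-1}\text{ and }|\im\tau|\ge M .
\]
\end{lemma}

\begin{proof}
Replacing $\theta$ by $-\theta$ if necessary, we may assume that $\im\tau>0$. The function
\[
\Phi(\tau)=(\tau+i)^\beta e^{ih(\theta)\tau}F(\tau\theta)
\]
is holomorphic and polynomially bounded in the upper half-plane, and it is bounded on $\R$. So it is bounded and equals the Poisson integral of its boundary values. Applying \eqref{eq:asym} in the directions $\theta$ and $-\theta$ gives
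\[
\Phi(t)=e^{i\pi\beta/2}b_0(\theta)+p_\pm(t)+O(\langle t\rangle^{-1})\qquad\text{for }\pm t>0 .
\]
The constant term is the same on both half-lines because $(t+i)^\beta\sim e^{i\pi\beta}|t|^\beta$ as $t\to-\infty$. The $p_\pm$ are exponential sums with bounded coefficients and with frequencies of modulus at least $\delta$.

At height $y$, the terms $p_\pm$ contribute $O(y^{-1})$ to the Poisson integral, by integration by parts. The remainder contributes $O(y^{-1/2})$, by the Cauchy--Schwarz inequality. Hence $|\Phi(\tau)|\ge|b_0(\theta)|/2$ for large $\im\tau$, uniformly in $\theta$ and $\re\tau$.
\end{proof}

\begin{proposition}\label{prop:unique}
Assume \textup{(N)} and \textup{(T)}. Let $0\ne G\in\Hcal$ satisfy either $|G|=|F|$ on $\R^d$ or $\re(G\bar F)=0$ on $\R^d$. Then $G/F$ is a rational function. If \textup{(P)} also holds, then $G/F$ is constant.
\end{proposition}

\begin{proof}
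Let $Y$ be the polar hypersurface of $G/F$, which may be empty. Put $F^\sharp=G^*$ in the first case and $F^\sharp=F^*$ in the second. Then $(G/F)F^\sharp$ equals $F^*$ or $-G^*$, so $Y\subset Z(F)\cap Z(F^\sharp)$.

\emph{Step 1: the set $Y\cap\{|\im\zeta|\le M\}$ is bounded.} Otherwise there are points $\xi_n+iy_n\in Y$ with $|\xi_n|\to\infty$ and $y_n\to y$. Along a subsequence, locally uniformly on $\C^d$,
\[
|\xi_n|^\beta F(\xi_n+\cdot)\to E,\qquad|\xi_n|^\beta F^\sharp(\xi_n+\cdot)\to\alpha E^*,\qquad|\alpha|=1 .
\]
In the second case this is Lemma~\ref{lem:model}. In the first case, Lemma~\ref{lem:compact} gives a limit of the rescaled translates of $G$ with modulus $|E|$, and rigidity shows that it is a multiple of $E$.

Choose a closed disc $\Delta$ centered at $0$ in a complex line, and an open ball $B\subset\C^d$ centered at $iy$, such that $E\ne0$ on $\overline B+\partial\Delta$. For large $n$, the hypersurface $Y-\xi_n$ meets $B$ and misses $B+\partial\Delta$. By the argument principle, it meets $q+\Delta$ for every $q\in B$. In the limit, every such disc meets $Z(E)\cap Z(E^*)$. This is impossible, because $(Z(E)\cap Z(E^*))-\Delta$ is a null set by Proposition~\ref{prop:rigid}.

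\emph{Step 2: $G/F$ is rational.} Fix $0\neq\xi\in\R^d$. By Step~1 and Lemma~\ref{lem:lower}, the function $G(\tau\xi)/F(\tau\xi)$ has finitely many poles. Since $|G(\zeta)|\lesssim e^{h(\im\zeta)}$, it is $O(|\tau|^\beta)$ outside a strip. By Lemma~\ref{lem:quotient} it is rational.

So there is $N$ such that, for all $\xi$ in a set of positive outer measure, the equation
\begin{equation}\label{eq:system}
Q(\tau)\,G(\tau\xi)=P(\tau)\,F(\tau\xi)
\end{equation}
has a nonzero solution $(P,Q)$ in polynomials of degree at most $N$. Comparing powers of $\tau$ turns \eqref{eq:system} into a linear system in $2N+2$ unknowns, whose coefficients are polynomials in $\xi$. Its minors of order $2N+2$ vanish on a set of positive outer measure, hence identically.

The system therefore has a nonzero solution over $\C(\xi)$. Clearing denominators, we obtain polynomials $P(\tau,\xi)$ and $Q(\tau,\xi)$, not both zero, that satisfy \eqref{eq:system} identically. Fix $\tau\ne0$ for which they are not both zero as polynomials in $\xi$. This shows that $G/F$ is rational.

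\emph{Step 3: the use of \textup{(P)}.} Write $G/F=P/Q$ with coprime polynomials. Then $F/Q=G/P$ is holomorphic off a set of codimension two, so it is entire. By (P), $Q$ is constant, and so $PF\in L^2$. By \eqref{eq:asym}, $r^{d+1}|F(r\theta)|^2$ has positive mean value for every $\theta$. Hence $P$ is constant.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $f$ be a phantom satisfying \textup{(N)} and \textup{(T)}. Then $C(F)<\infty$ if and only if \textup{(P)} holds. In that case the local stability constants of all phantoms in a neighborhood of $f$ are uniformly bounded.
\end{theorem}

\begin{proof}
Assume (P). We use a standard compactness argument; compare \cite[Proposition 2.3]{BDPRT}. If the constants are not bounded near $f$, there are phantoms converging to $f$, with transforms $F_n$, and functions $G_n\in\Hcal$ such that
\[
t_n:=\inf_{|\alpha|=1}\|F_n-\alpha G_n\|_2>n\,\bigl\||F_n|-|G_n|\bigr\|_2 .
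\]
Multiply $G_n$ by a unimodular constant so that $\langle G_n,F_n\rangle\ge0$. Then $G_n=F_n+t_nU_n$, where
\[
\|U_n\|_2=1,\qquad\langle U_n,F_n\rangle\in\R,\qquad\|\ell_1(F_n/t_n,U_n)\|_2<1/n .
\]
Along a subsequence, $t_n\to t\in[0,\infty]$ and $U_n\to U\in\Hcal$ weakly and locally uniformly. Also $F_n\to F$ in $L^2$ and pointwise. By Propositions~\ref{prop:coercive} and~\ref{prop:rigid}, $U\ne0$. We now apply Fatou's lemma and \eqref{eq:limits}.

If $t=\infty$, then $U=0$. If $0<t<\infty$, then $|F+tU|=|F|$ and $\langle F+tU,F\rangle\ge0$, so Proposition~\ref{prop:unique} gives $F+tU=F$. If $t=0$, then $\re(U\bar F)=0$, so Proposition~\ref{prop:unique} gives $U=\lambda F$ with $\lambda$ purely imaginary. Since $\langle U,F\rangle$ is real, $\lambda=0$. Each case contradicts $U\neq0$.

Conversely, suppose that $F/P$ is entire for a nonconstant polynomial $P$. Then $f=P(D)g$ for a distribution $g$ supported in the convex hull of the support of $f$ \cite[Theorem 7.3.2]{Hor}. Moreover $g\in L^2$, by the inequality $\|\varphi\|_2\lesssim\|P(D)\varphi\|_2$ for test functions supported in a fixed ball \cite[Section 10.3]{Hor}. So $F/P\in\Hcal$.

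If $P^*/P$ is not constant, then $P^*F/P\in\Hcal$ has the same modulus as $F$ and is not a multiple of $F$. Otherwise we may take $P$ real. For $G_t=F+itF/P$, dominated convergence then gives $\||G_t|-|F|\|_2=o(t)$ as $t\downarrow0$, while the distance from $G_t$ to $\C F$ is a positive multiple of $t$. In both cases $C(F)=\infty$.
\end{proof}

\section{Twin Images and the Generic Stability Criterion}\label{sec:twin}

We now show that (T) is essentially necessary. If the reflected edge points fit into the interior of $\Omega$, a model can be replaced by its twin on a large ball of frequencies, and the support constraint is hardly violated.

For $\phi\in L^2(\R^d)$ and $L>0$, put $\phi_{x,L}=L^{-d/2}\phi(\cdot/L)\,e_x$. We call $\phi$ the \emph{envelope} of this function. By the Riemann--Lebesgue lemma, such functions with distinct $x$ become orthogonal as $L\to\infty$.

\begin{lemma}\label{lem:envelope}
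Suppose that $x\in\inter\Omega$, or that $x=x^\pm$ and $\phi$ has spectrum in $\{y:\pm\theta\cdot y\le0\}$. Then $\|K^\perp\phi_{x,L}\|_2\to0$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Write $\phi=\widehat g$. Then $\|K^\perp\phi_{x,L}\|_2^2=(2\pi)^d\int_{x+y/L\notin\Omega}|g(y)|^2dy$, and dominated convergence applies.
\end{proof}

\begin{proposition}\label{prop:twin}
Let $d\ge1$ and let $f$ be a phantom. Suppose that, for some $\theta$,
\begin{equation}\label{eq:fit}
x^++x^--x_k^\pm(\theta)\in\inter\Omega\qquad\text{for all }k\ge1\text{ and both signs}.
\end{equation}
Then there are $G_n\in\Hcal\setminus\C F$ with $G_n\to F$ and
\[
\bigl\||F|-|G_n|\bigr\|_2=o\Bigl(\inf_{|\alpha|=1}\|F-\alpha G_n\|_2\Bigr).
\]
\end{proposition}

\begin{proof}
Let $E$ be the model given by Lemma~\ref{lem:model} along a sequence $\xi_n=r_n\theta$ with $r_n\to\infty$. For $H\in\Hcal$ put $G_n=F+r_n^{-\beta}H(\cdot-\xi_n)$. By dominated convergence, and because the translates of $H$ tend weakly to $0$,
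\[
r_n^\beta\bigl\||G_n|-|F|\bigr\|_2\to\|\ell_1(E,H)\|_2,\qquad r_n^\beta\operatorname{dist}(G_n,\C F)\to\|H\|_2 .
\]
By a diagonal argument, it suffices to make $\|\ell_1(E,H)\|_2/\|H\|_2$ arbitrarily small.

Put $\varrho=|c^-|/|c^+|$ and choose $|\omega|=1$ with $\omega\overline{c^-}=\varrho c^+$. The twin
\[
\tilde E=\omega\,e_{x^++x^-}\,\bar E
\]
has the same modulus as $E$. Its coefficients at $x^+$ and $x^-$ are $\varrho c^+$ and $\varrho^{-1}c^-$. By \eqref{eq:fit}, its other frequencies lie in $\inter\Omega$.

Suppose first that $\tilde E=E$. Let $x=(x^++x^-)/2\in\inter\Omega$. Then $\sqrt\omega\,e_x\bar E$ is real. Choose a real $0\ne\phi\in L^2$ with spectrum so close to $0$ that $H=i\sqrt\omega\,e_x\phi$ lies in $\Hcal$. Then $\re(H\bar E)=0$, so $\|\ell_1(E,tH)\|_2=o(t)$ as $t\downarrow0$.

Now suppose that $\tilde E\ne E$. Put $u=(\log\varrho)\one_\B$. Let $v$ be the real function in $L^2$ for which $u+iv$ has spectrum in $\{\theta\cdot y\le0\}$. It is a Hilbert transform of $u$ in the direction $\theta$. On almost every line parallel to $\theta$, the function $u+iv$ extends to a function in the Hardy space $H^2$ with bounded real part. Hence $e^{\pm(u+iv)}-1$ also lies in $H^2$ on these lines. Conjugating the function with the minus sign, we find that $e^{\pm u+iv}-1\in L^2(\R^d)$ has spectrum in $\{\pm\theta\cdot y\le0\}$. Define
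\[
E_L=e^{iv(\cdot/L)}\bigl(\one_{L\B}\,\tilde E+\one_{\R^d\setminus L\B}\,E\bigr).
\]
Then $|E_L|=|E|$, and $L^{-d/2}(E_L-E)$ is a finite sum of functions $\phi_{x,L}$ with distinct $x$ and fixed envelopes. The envelopes at $x^\pm$ are $c^\pm(e^{\pm u+iv}-1)$, and all other $x$ are interior points. By Lemma~\ref{lem:envelope},
\[
\|K^\perp(E_L-E)\|_2=o(L^{d/2}).
\]
The envelopes do not all vanish. If $\varrho\ne1$, the one at $x^+$ is nonzero. If $\varrho=1$, then $E_L-E=\one_{L\B}(\tilde E-E)$. So $H=K(E_L-E)$ satisfies $\|H\|_2\gtrsim L^{d/2}$ for large $L$, whereas
\[
\|\ell_1(E,H)\|_2=\bigl\||E+H|-|E_L|\bigr\|_2\le\|K^\perp(E_L-E)\|_2=o(L^{d/2}).\qedhere
\]
\end{proof}

We parametrize ellipsoids as $D_k=y_k+Q_k^{1/2}\B$, with $y_k\in\R^d$ and $Q_k$ symmetric and positive definite. The $m$-tuples of ellipsoids in $\inter\Omega$ then form an open subset $\mathcal P$ of a Euclidean space, which carries Lebesgue measure. We can now prove the main result.

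\begin{theorem}\label{thm:main}
Let $d\ge2$, let $\Omega\subset\R^d$ be a smooth body, and let $m\ge2$. Fix $f_0\in C^\infty(\R^d)$ without zeros on $\partial\Omega$, and fix $\rho_1,\dots,\rho_m\in\C\setminus\{0\}$. For almost every tuple of ellipsoids in $\mathcal P$, the following are equivalent for
\[
f=f_0\one_\Omega+\sum_{k=1}^m\rho_k\one_{D_k}.
\]
\begin{enumerate}
\item[(a)] There is $C<\infty$ such that, for all $g\in L^2(\Omega)$,
\[
\inf_{|\alpha|=1}\|f-\alpha g\|_{L^2(\Omega)}\le C\,\bigl\||\widehat f\,|-|\widehat g|\bigr\|_{L^2(\R^d)} .
\]
\item[(b)] The twin exclusion condition \textup{(T)} holds.
\end{enumerate}
In that case, \textup{(a)} holds with a single constant for all nearby tuples.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:genN} and~\ref{prop:genP} in the appendix, almost every tuple satisfies (N) and (P). For these tuples, Theorem~\ref{thm:stable} and Plancherel's theorem show that (b) implies (a) and the final assertion.

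By Proposition~\ref{prop:twin}, (a) fails whenever \eqref{eq:fit} holds for some $\theta$. It remains to consider the Borel set of tuples for which (T) fails and \eqref{eq:fit} holds for no $\theta$. We show that it is null.

Suppose that (T) fails in the direction $\theta$, and shrink all ellipsoids about their centers by a factor $t<1$. The two reflected points of each ellipsoid move into the open segment between their former positions. By strict convexity this segment lies in $\inter\Omega$, so \eqref{eq:fit} holds. Thus each ray of dilations contains at most one tuple of the set in question, and Fubini's theorem applies.
\end{proof}

\begin{corollary}\label{cor:dense}
Let $\Omega$ be a smooth body.
\begin{enumerate}
\item[(a)] If $\Omega$ is not centrally symmetric, then $\{F:C(F)<\infty\}$ is dense in $PW_\Omega$. This set contains Fourier transforms of nonnegative, piecewise constant phantoms.
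\item[(b)] If $\Omega$ is centrally symmetric, then every phantom satisfies the conclusion of Proposition~\ref{prop:twin}. For arbitrary $\Omega$, so does every phantom without inclusions.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Necessarily $d\ge2$. For each $\theta$, the body $\Omega_\theta=x^++x^--\Omega$ has the same volume as $\Omega$ and differs from it. So some closed ball in $\inter\Omega$ misses $\Omega_\theta$, and it also misses $\Omega_{\theta'}$ for $\theta'$ near $\theta$. By compactness there are balls $B_1,\dots,B_m\subset\inter\Omega$, with $m\ge2$, such that every $\Omega_\theta$ misses one of them.

All tuples with $D_k\subset B_k$ satisfy (T), and they form a set of positive measure. Smooth functions without zeros on $\partial\Omega$ are dense in $L^2(\Omega)$, and the $\rho_k$ may be arbitrarily small. So Theorem~\ref{thm:main} gives density. For the last assertion take $f_0=1$ and $\rho_k>0$.

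(b) In the symmetric case $(x^++x^-)/2$ is the center of $\Omega$, so \eqref{eq:fit} holds. For $m=0$, condition \eqref{eq:fit} is vacuous.
\end{proof}

\begin{remark}
For symmetric $\Omega$, the global twin image is a trivial ambiguity of the problem. Identifying $f$ with its twin does not remove the instability in (b), because the competitors converge to $F$. Since $\Ch_F>0$ by Theorem~\ref{thm:cheeger}, this instability is also not caused by disconnectedness. Our results leave open whether a symmetric support admits objects, other than phantoms, that are stable modulo the twin.
\end{remark}

\begin{remark}
The support constraint has to be tight. Regard the transform $F$ of a phantom in $\Omega$ as an element of $PW_{\Omega'}$, where $\Omega\subset\inter\Omega'$, and let $K$ project onto that space. For $S=\xi_n+L\B$, with $\xi_n$ as in Lemma~\ref{lem:model}, the quotient in \eqref{eq:Ch} tends to $\|K^\perp(\one_{L\B}E)\|_2^2/\|\one_{L\B}E\|_2^2$. By the proof of Lemma~\ref{lem:envelope}, this tends to $0$ as $L\to\infty$. Hence $\Ch_F=0$ and $C(F)=\infty$ in $PW_{\Omega'}$.
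\end{remark}

\section{Appendix}

Here we prove the two genericity statements used in Theorem~\ref{thm:main}. We keep its hypotheses, and we write $F_p$ for the transform of the phantom with parameter $p=(y_k,Q_k)_k\in\mathcal P$.

\begin{proposition}\label{prop:genN}
Condition \textup{(N)} holds for almost every $p\in\mathcal P$.
\end{proposition}

\begin{proof}
Let $T(\theta,p)\in(\R^d)^{2m+1}$ be the list consisting of $x^+-x^-$ and the vectors $x_k^\pm(\theta)-x^-$ for $k\ge1$. We view such a list as a $\Q$-linear map $T:\Q^{2m+1}\to\R^d$. If (N) fails at $\theta$, then one of the following occurs:
\begin{enumerate}
\item[(i)] $Tq=0$ for some $q\ne0$;
\item[(ii)] for three independent $q_i$, the vectors $Tq_i$ are nonzero and parallel;
\item[(iii)] for four independent $q_i$, the vectors $Tq_i$ are nonzero, with $Tq_1\parallel Tq_2$ and $Tq_3\parallel Tq_4$.
\end{enumerate}
These conditions define countably many submanifolds of $(\R^d)^{2m+1}$. They are invariant under $\mathrm{GL}_d(\R)$, and their codimension is $d$ or $2(d-1)\ge d$.

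We have $x_k^\pm(\theta)=y_k\pm Q_k\theta/\sqrt{\theta\cdot Q_k\theta}$. The linear map $Q\mapsto Q\theta$ is onto, and $v\mapsto v/\sqrt{\theta\cdot v}$ is a diffeomorphism of $\{\theta\cdot v>0\}$. So variations of $p$ move the last $2m$ vectors of $T$ freely. The first vector is nonzero and independent of $p$. Therefore
\[
S^{d-1}\times\mathcal P\times\mathrm{GL}_d(\R)\to(\R^d)^{2m+1},\qquad(\theta,p,A)\mapsto A\,T(\theta,p),
\]
is a submersion. The preimages of our submanifolds have codimension at least $d>\dim S^{d-1}$, so they project to null sets in $\mathcal P\times\mathrm{GL}_d(\R)$. By invariance, the union of these null sets contains $\{p:\text{(N) fails}\}\times\mathrm{GL}_d(\R)$.
\end{proof}

\begin{proposition}\label{prop:genP}
Condition \textup{(P)} holds for almost every $p\in\mathcal P$.
\end{proposition}

\begin{proof}
If (P) fails, then $F_p$ has an irreducible polynomial factor $P$ of some degree $n\ge1$. After scaling $P$ and making one of countably many linear changes of coordinates, the coefficient of $\zeta_1^n$ is $1$. It suffices to treat a fixed $n$ and fixed coordinates.

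For all polynomials $P$ of degree $n$ normalized in this way, Weierstrass division gives $F_p=PG+R$, where $G$ is entire and $R$ is a polynomial of degree less than $n$ in $\zeta_1$. Both are given by Cauchy integrals. So they depend holomorphically on $P$, and on $p$ in a complex neighborhood of $\mathcal P$. Hence
\[
\mathcal I=\{(p,P):p\in\mathcal P,\ R\equiv0\}
\]
is a real analytic set, and thus a countable union of manifolds. By Sard's theorem, almost every $p$ is a regular value of the projection to $\mathcal P$ from each of these manifolds. Also, for almost every $p$, the matrices $Q_1,Q_2$ are not proportional. Fix $p$ with both properties, and suppose that $(p,P)\in\mathcal I$ with $P$ irreducible.

Every tangent vector at $p$ lifts to the velocity of a curve in $\mathcal I$. Differentiating $F_p=PG$ along this curve gives a polynomial $\dot P$ with
\begin{equation}\label{eq:variation}
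\dot F=\dot P\,G\qquad\text{on }Z(P).
\end{equation}
The $k$th ellipsoid contributes $g_k\,J(q_k)$ to $F_p$, where
\[
g_k=\rho_k\sqrt{\det Q_k}\;e_{y_k},\qquad q_k(\zeta)=\zeta\cdot Q_k\zeta,\qquad J(t)=(2\pi)^{d/2}\,t^{-d/4}J_{d/2}(\sqrt t\,).
\]
The entire function $J$ has infinitely many simple positive zeros. Choose $a\in\R^d$ with $a\cdot\zeta\not\equiv0$ on $Z(P)$. Translating $y_k$ in the direction $a$, and scaling $Q_k$, give the variations
\[
\dot F_1=-i(a\cdot\zeta)\,g_k\,J(q_k),\qquad\dot F_2=g_k\bigl(\tfrac d2J(q_k)+q_kJ'(q_k)\bigr).
\]
By \eqref{eq:variation}, $\dot P_2\dot F_1=\dot P_1\dot F_2$ on $Z(P)$.

Suppose that $q_k$ is not constant on the irreducible variety $Z(P)$. Then $\dot F_1$ does not vanish identically there, so neither does $\dot P_1$. The image of $Z(P)\setminus Z(\dot P_1)$ under $q_k$ is constructible and infinite, so it omits only finitely many values. It therefore contains a simple positive zero of $J$. At a corresponding point, $\dot F_1=0$ and $\dot P_1\dot F_2\ne0$, a contradiction.

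So $q_1$ and $q_2$ are both constant on $Z(P)$. The top homogeneous part of $P$ then divides both forms. If it is quadratic, the forms are proportional. If it is a linear form $l$, then $l$ and $l^*$ are independent because $q_1$ is definite, and both forms are multiples of $ll^*$. Either case contradicts the choice of $p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADGT} R. Alaifari, I. Daubechies, P. Grohs, G. Thakur, \emph{Reconstructing real-valued functions from unsigned coefficients with respect to wavelet and other frames}, J. Fourier Anal. Appl. 23 (2017).

\bibitem{AG} R. Alaifari, P. Grohs, \emph{Phase retrieval in the general setting of continuous frames for Banach spaces}, SIAM J. Math. Anal. 49 (2017).

\bibitem{APTW} R. Alaifari, B. Pineau, M. A. Taylor, M. Wellershoff, \emph{Cheeger's constant for the Gabor transform and ripples}, arXiv:2512.18058.

\bibitem{AAFG} W. Alharbi, S. Alshabhi, D. Freeman, D. Ghoreishi, \emph{Locality and stability for phase retrieval}, arXiv:2210.03886.

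\bibitem{BEGM} A. Barnett, C. L. Epstein, L. Greengard, J. Magland, \emph{Geometry of the phase retrieval problem}, Inverse Problems 36 (2020).

\bibitem{BD} C. A. Berenstein, M. A. Dostal, \emph{The Ritt theorem in several variables}, Ark. Mat. 12 (1974).

\bibitem{BDPRT} S. Bertolini, J. de Dios Pont, B. Pineau, J. P. G. Ramos, M. A. Taylor, \emph{$L^2$-stability for STFT phase retrieval}, arXiv:2605.20527.

\bibitem{CCD} J. Cahill, P. G. Casazza, I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B 3 (2016).

\bibitem{Chirka} E. M. Chirka, \emph{Complex Analytic Sets}, Kluwer, 1989.

\bibitem{Fi} J. R. Fienup, \emph{Reconstruction of a complex-valued object from the modulus of its Fourier transform using a support constraint}, J. Opt. Soc. Am. A 4 (1987).

\bibitem{FW} J. R. Fienup, C. C. Wackerman, \emph{Phase-retrieval stagnation problems and solutions}, J. Opt. Soc. Am. A 3 (1986).

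\bibitem{FG} H. F\"uhr, M. Getter, \emph{Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces}, arXiv:2512.24169.

\bibitem{GKZ} I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, \emph{Discriminants, Resultants, and Multidimensional Determinants}, Birkh\"auser, 1994.

\bibitem{GR} P. Grohs, M. Rathmair, \emph{Stable Gabor phase retrieval and spectral clustering}, Comm. Pure Appl. Math. 72 (2019).

\bibitem{GF} M. Guizar-Sicairos, J. R. Fienup, \emph{Understanding the twin-image problem in phase retrieval}, J. Opt. Soc. Am. A 29 (2012).

\bibitem{Hayes} M. H. Hayes, \emph{The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform}, IEEE Trans. Acoust. Speech Signal Process. 30 (1982).

\bibitem{Herz} C. S. Herz, \emph{Fourier transforms related to convex sets}, Ann. of Math. 75 (1962).

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I, II}, Springer, 1983.

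\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions}, Amer. Math. Soc., 1996.

\bibitem{Miao} J. Miao, P. Charalambous, J. Kirz, D. Sayre, \emph{Extending the methodology of X-ray crystallography to allow imaging of micrometre-sized non-crystalline specimens}, Nature 400 (1999).

\bibitem{RRS} V. Rabinovich, S. Roch, B. Silbermann, \emph{Limit Operators and Their Applications in Operator Theory}, Birkh\"auser, 2004.

\bibitem{Ritt} J. F. Ritt, \emph{A factorization theory for functions $\sum_{i=1}^na_ie^{\alpha_ix}$}, Trans. Amer. Math. Soc. 29 (1927).

\bibitem{Sanz} J. L. C. Sanz, \emph{Mathematical considerations for the problem of Fourier transform phase retrieval from magnitude}, SIAM J. Appl. Math. 45 (1985).

\bibitem{SL} L. A. Shepp, B. F. Logan, \emph{The Fourier reconstruction of a head section}, IEEE Trans. Nucl. Sci. 21 (1974).

\bibitem{St} S. Steinerberger, \emph{On the stability of Fourier phase retrieval}, arXiv:2004.06671.

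\bibitem{XX} Y. Xia, Z. Xu, \emph{Fourier phase retrieval for finite unions of intervals}, arXiv:2606.19855.

\end{thebibliography}

\end{document}
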